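# Interval Step Size Schemes with a Shared Sample: Order Statistics or Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean-sigma stochastic approximation algorithm takes a Robbins–Monro step when the current noisy function value lies in an interval computed from the previous $m$ values. Its convergence theory assumes i.i.d. noise in the function values. We show that it does not extend to state dependent noise when the value and the gradient come from the same sample. We classify all schemes whose finite endpoints are continuous, semialgebraic, symmetric and translation equivariant, on finite sums with Gaussian measurement errors. If these endpoints are order statistics, bounded runs almost surely approach the stationary points of a surrogate function. Every other scheme can be made to follow any Lipschitz vector field with a trapping region, approximately, forever and with probability arbitrarily close to one. In dimension at least two it can therefore circle without converging. The examples are sums of quadratics with a common Hessian $\lambda\,\mathrm{Id}$, for a small $\lambda>0$. Near the trapping region, their function noise is arbitrarily close in total variation to a fixed Gaussian law.

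**Key words.** stochastic approximation, adaptive step size, noisy function, state dependent noise, order statistics, nonconvergence

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

when $f$ can be accessed at an iterate $x_k$ only through the measurements

$$F_k=f(x_k)+\xi_k,\qquad G_k=\nabla f(x_k)+\varepsilon_k. \tag{2}$$

The stochastic approximation (SA) method of Robbins and Monro [1] sets $x_{k+1}=x_k-a_kG_k$. Step sizes that adapt to the observed run go back to Kesten [2]. Kresoja, Lužanin and Stojkovska [3] adapt them to the function values. If $\bar F_k$ is the mean of $F_{k-1},\dots,F_{k-m}$, their *mean-sigma scheme* is

$$a_k=\begin{cases}a\theta^{s_k},&F_k<\bar F_k-\hat\sigma,\\ a/(t_k+1+A)^\alpha,&|F_k-\bar F_k|\le\hat\sigma,\\ 0,&F_k>\bar F_k+\hat\sigma,\end{cases} \tag{3}$$

where $\hat\sigma>0$, $0<\theta<1$, and $s_k,t_k$ count the occurrences of the first two cases. A later scheme [4] uses the smallest and the largest previous value as endpoints. Limits built from a running mean and standard deviation also appear in neural network training [5].

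The convergence theorem of [3] assumes that the $\xi_k$ are i.i.d. with a positive density, and it treats $a_k$ as determined by the past. Its authors name state dependent noise as a problem for future work. The most familiar such noise arises in finite sums, where $F_k$ and $G_k$ are computed from the same random summand. The test in (3) then also decides which summands move the iterate.

Dependence between the step and the sample is known to bias the limit [6]. For methods that select samples by the rank of their loss, Kawaguchi and Lu [7] and Shah, Wu and Sanghavi [8] showed that the expected step is a gradient step for a surrogate function. Haddock, Ma and Rebrova [9] recently analysed selection by loss quantiles. One might therefore expect that (3), at worst, minimizes a different function.

In this paper we show that this expectation holds only for order statistics. Within the class of schemes defined in Section 3.1, we prove the following.

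- If the endpoints are order statistics or infinite, there is a surrogate, and bounded runs approach its stationary points (Theorem 3.1). This part adapts the observation of [7, 8] to a moving window.
- Every other scheme, with any fixed parameters, approximately follows any prescribed Lipschitz flow with a trapping region on some quadratic problem with condition number one, with probability as close to one as desired (Theorem 4.2). The curvature is small. The gradient noise is bounded and i.i.d., and near the region the function noise is arbitrarily close to a fixed Gaussian law.
- For the mean-sigma scheme, the objective can be $\frac12\|x\|^2$, if $a$ is small and closeness to a Gaussian law is not required (Theorem 4.1).

Cycles are a known possibility for SA with a non-gradient mean field [10], and learning in games can approximate arbitrary dynamics [11]. Here the problem is strongly convex minimization, and the dynamics are produced by a nonnegative scalar step size. We are not aware of an earlier result of this kind for tests on function values.

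Section 2 fixes the model and the tools. Section 3 defines the schemes and analyses their mean direction. The examples and the classification are in Section 4, and Section 5 concludes.

## 2 Preliminaries

A *sampled problem* consists of finitely many functions $f_i$ with locally Lipschitz gradients, probabilities $p_i$, and numbers $\sigma_i>0$. The objective is $f=\sum_ip_if_i$, and

$$F_k=f_{i_k}(x_k)+\sigma_{i_k}\zeta_k,\qquad G_k=\nabla f_{i_k}(x_k). \tag{4}$$

The indices $i_k\sim p$ and the variables $\zeta_k\sim\mathcal N(0,1)$ are all independent. Those with subscripts below $k$ generate $\mathcal F_k$. We write $(F^j(x),G^j(x))$, $j\ge0$, for independent measurements at a fixed point $x$.

The problem is *quadratic* if all $f_i$ have the same Hessian $\lambda\,\mathrm{Id}$, with $\lambda>0$. Then the $\varepsilon_k$ are i.i.d., bounded and centred, so classical SA converges to the minimizer almost surely.

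Let $V$ be a Lipschitz vector field on $\mathbb R^n$ with flow $\phi_t$. A compact set $K$ is a *trapping region* if $\phi_t(K)\subset\operatorname{int}K$ for all $t>0$. The next notion is a version of the pseudotrajectories of [10].

**Definition 2.1** An algorithm *$\eta$-follows $V$ from $K$* if, for each $x_0\in K$, the following holds with probability at least $1-\eta$. All iterates are within $\eta$ of $K$, and there are times $0=\tau_0<\tau_1<\cdots\to\infty$, with increments at most $\eta$, such that

$$\|x_l-\phi_{\tau_l-\tau_k}(x_k)\|\le\eta\quad\text{whenever } 0\le\tau_l-\tau_k\le1/\eta. \tag{5}$$

We use the following approximation theorem.

**Theorem 2.1** [12] *Let $\psi:\mathbb R\to\mathbb R$ be continuous, bounded and nonconstant, and let $B\subset\mathbb R^n$ be compact. The linear combinations of the functions $\psi(u(x))$, with $u$ affine, are dense in $C(B)$.*

We also use three standard facts about semialgebraic sets [13].

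**S1** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic function $\mathbb R\to\{0,1\}$ has one-sided limits everywhere.

**S2** A semialgebraic function on $\mathbb R^m$ is $C^1$ outside a closed semialgebraic set of dimension less than $m$. A closed $m$-dimensional semialgebraic subset of $\mathbb R^{m+1}$ is a $C^1$ hypersurface outside such a set.

**S3** A closed semialgebraic set of dimension less than $m$ does not disconnect an open convex subset of $\mathbb R^{m+1}$.

## 3 Interval Step Size Schemes

### 3.1 The Schemes and the Algorithm

A *threshold* is a continuous, semialgebraic, symmetric function $T:\mathbb R^m\to\mathbb R$ with $T(v+t\mathbf 1)=T(v)+t$ for all real $t$. An *interval scheme* is a pair $(L,U)$, where $L$ is a threshold or $-\infty$, $U$ is a threshold or $+\infty$, and $L(v)<U(v)$ whenever the entries of $v$ are distinct. Its test is the indicator

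$$w(y_0,\dots,y_m)=I\{L(y_1,\dots,y_m)\le y_0\le U(y_1,\dots,y_m)\}.$$

Let $v_{(1)}\le\dots\le v_{(m)}$ be the order statistics of $v$, and put $v_{(0)}=-\infty$, $v_{(m+1)}=+\infty$. A *rank scheme* has $L=v_{(r)}$ and $U=v_{(s)}$ for some $0\le r<s\le m+1$.

**ALGORITHM 1** *SA with an interval scheme*

**Step 0.** Choose $x_0$, $a>0$, $A\ge0$, $1/2<\alpha\le1$ and $\Theta\ge0$. Set $k=0$.

**Step 1.** Measure $F_k$ and $G_k$. Put $w_k=w(F_k,\dots,F_{k-m})$ and $t_k=w_0+\dots+w_k$.

**Step 2.** Put $a_k=a\big(w_k(t_k+1+A)^{-\alpha}+\vartheta_k\big)$.

**Step 3.** Set $x_{k+1}=x_k-a_kG_k$, increase $k$ and return to Step 1.

The terms $\vartheta_k\ge0$, and the values $w_k\in\{0,1\}$ for $k<m$, are arbitrary fixed Borel functions of $F_0,\dots,F_k$, subject to $\sum_k\vartheta_k\le\Theta$ for every input sequence.

Scheme (3) is obtained with endpoints $\bar v\pm\hat\sigma$ and $\Theta=1/(1-\theta)$. The terms $\vartheta_k$ carry the steps $a\theta^{s_k}$ and a first step $a_0\le a$. It is not a rank scheme. Neither is, for $m\ge3$, the scheme that skips a step when $F_k$ exceeds the mean by a fixed number of standard deviations. The interval $[v_{(1)},v_{(m)}]$ of [4] gives a rank scheme.

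The *mean direction* of a scheme on a sampled problem is

$$h(x)=E\big[w(F^0(x),\dots,F^m(x))\,G^0(x)\big]. \tag{6}$$

**Remark 3.1** Our examples need both the shared sample and the state dependence. With independent samples for values and gradients, $h$ is a nonnegative multiple of $\nabla f$. The same is true for a shared sample $F=f+\xi$, $G=\nabla F$, if $\xi$ is an integrable random $C^1$ function with locally uniformly bounded gradient and $\xi(x)$ has a density independent of $x$. Indeed, $W(t)=E\,w(t,\xi^1(x),\dots,\xi^m(x))$ then does not depend on $x$, and $E[W(\xi)\nabla\xi]=\nabla E\int_0^{\xi(x)}W(t)\,dt=0$.

### 3.2 Properties of the Mean Direction

Put $\gamma_k=a/(t_{k-1}+2+A)^\alpha$, with $t_{-1}=0$. These gains are nonincreasing and $\mathcal F_k$-measurable. Moreover $a_k=w_k\gamma_k+a\vartheta_k$, and $\sum_k\gamma_k=\infty$ because $t_{k-1}\le k$.

Fix a sampled problem and a closed ball $B$. Let $\Lambda$ bound the norms and the Lipschitz constants of all $\nabla f_i$ on $B$. Let $\underline p(t)>0$ be the infimum over $x\in B$ of the density of $F^0(x)$ at $t$. Define

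$$\kappa=\frac{\Lambda}{\min_i\sigma_i},\qquad P_*=\int w(y)\prod_{j=0}^m\underline p(y_j)\,dy>0.$$

The *localized algorithm* takes its measurements at the projection $\bar x_k$ of $x_k$ onto $B$. It agrees with Algorithm 1 up to and including the first iterate outside $B$. The following lemma is an instance of the Poisson equation method [14].

**Lemma 3.1** *The field $h$ is Lipschitz on $B$. For the localized algorithm there are random vectors $\tilde x_k$, $r_k$ and martingale differences $D_k$, with $E(D_k|\mathcal F_k)=0$, such that*

$$\tilde x_{k+1}=\tilde x_k-\gamma_k\big(h(\bar x_k)+D_k\big)+r_k, \tag{7}$$

$$\|\tilde x_k-x_k\|\le C\Lambda\gamma_k,\quad \|D_k\|\le C\Lambda,\quad E\sum_k\gamma_k^2\le Ca^2,\quad E\sum_k\|r_k\|\le Ca\Lambda(1+a\Lambda).$$

*The constant $C$ depends only on $m,\alpha,\Theta$, an upper bound for $\kappa$ and a positive lower bound for $P_*$.*

**Proof.** Successive conditioning gives $P(w_{k+m}=1|\mathcal F_k)\ge P_*$ for every $k$. Hence, for each $t$, the expected number of indices $k$ with $t_{k-1}=t$ is at most $(m+1)/P_*$. Since $2\alpha>1$, this bounds $E\sum\gamma_k^2$.

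For $x\in B$, $v\in\mathbb R^m$ and $0\le j\le m$, let

$$H_j(x,v)=E\big[w(F^0(x),\dots,F^j(x),v_1,\dots,v_{m-j})\,G^0(x)\big].$$

Then $H_m=h$ and $\|H_j\|\le\Lambda$. Shifting a normal density of variance $\sigma_i^2$ by $t$ changes it by at most $|t|/\sigma_i$ in $L^1$. Conditioning on the sampled indices therefore shows that $H_j$ is Lipschitz in $x$, with constant $\Lambda(1+(m+1)\kappa)$.

For $k\ge m$ write $\mathbf F_k=(F_{k-1},\dots,F_{k-m})$. We have

$$E(w_kG_k|\mathcal F_k)=H_0(\bar x_k,\mathbf F_k),\qquad E\big(H_j(\bar x_k,\mathbf F_{k+1})|\mathcal F_k\big)=H_{j+1}(\bar x_k,\mathbf F_k)\quad(j<m).$$

With $\Psi=H_0+\dots+H_{m-1}$, it follows that

$$D_k=w_kG_k-h(\bar x_k)+\Psi(\bar x_k,\mathbf F_{k+1})-\Psi(\bar x_k,\mathbf F_k)$$

has conditional mean zero. Put $\tilde x_k=x_k-\gamma_k\Psi(\bar x_k,\mathbf F_k)$. Then (7) holds with

$$r_k=\gamma_k\Psi(\bar x_k,\mathbf F_{k+1})-\gamma_{k+1}\Psi(\bar x_{k+1},\mathbf F_{k+1})-a\vartheta_kG_k.$$

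Since $\|\bar x_{k+1}-\bar x_k\|\le\Lambda(\gamma_k+a\vartheta_k)$,

$$\|r_k\|\le m\Lambda(\gamma_k-\gamma_{k+1})+C\Lambda^2\gamma_k(\gamma_k+a\vartheta_k)+a\Lambda\vartheta_k.$$

For $k<m$ take $\tilde x_k=x_k$ and $D_k=0$, and define $r_k$ by (7), so that $\|r_k\|\le Ca\Lambda$. Summation gives the last bound. ∎

Consequently, to prescribe the motion of the iterates it is enough to prescribe $h$.

**Lemma 3.2** *Let $K$ be a trapping region of $V$, let $B$ contain all points within distance one of $K$, and let $\eta>0$. There is $\eta'>0$, depending only on these data, with the following property. Suppose that for some $\mu>0$*

$$\sup_{x\in B}\|h(x)/\mu+V(x)\|\le\eta', \tag{8}$$

*and that $a(\Lambda+\mu)$ is below a positive bound depending only on the same data and on $C$. Then Algorithm 1 $\eta$-follows $V$ from $K$.*

**Proof.** We may decrease $\eta$. So assume that $\eta\le1/2$ and that all points within $\eta$ of the compact set $\bigcup_{1\le t\le2}\phi_t(K)$ lie in $K$. Put $\tau_k=\mu\sum_{j<k}\gamma_j$. Its increments are at most $a\mu$, which we require to be at most $\eta$.

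By Lemma 3.1 and Doob's inequality, the localized algorithm satisfies

$$E\sup_l\Big\|x_l-x_0+\sum_{j<l}\gamma_jh(\bar x_j)\Big\|\le C'a\Lambda(1+a\Lambda),$$

where $C'$ depends only on $C$. For small $a\Lambda$, the supremum is at most $\eta'$ with probability at least $1-\eta$. We work on this event.

Let $k^*\le\infty$ be the first index with $x_{k^*}\notin B$. For $k<l\le k^*$ with $\tau_l-\tau_k\le1/\eta$, (8) gives

$$\Big\|x_l-x_k-\sum_{j=k}^{l-1}(\tau_{j+1}-\tau_j)V(x_j)\Big\|\le\eta'(2+1/\eta).$$

The points $\phi_{\tau_j-\tau_k}(x_k)$ satisfy the same inequality with right-hand side $C''a\mu$, where $C''$ depends only on $V,B,\eta$. The discrete Gronwall inequality yields

$$\|x_l-\phi_{\tau_l-\tau_k}(x_k)\|\le\big(\eta'(2+1/\eta)+C''a\mu\big)e^{\operatorname{Lip}(V)/\eta}.$$

For small $\eta'$ and $a\mu$, this proves (5) for $l\le k^*$.

Now let $k<k^*$ with $x_k\in K$, and let $l$ be the first index with $\tau_l-\tau_k\ge1$. Applying (5) successively shows that $x_{k+1},\dots,x_l$ are within $\eta$ of $K$, so $l<k^*$. Our choice of $\eta$ also gives $x_l\in K$. Induction from $k=0$ shows that $k^*=\infty$ and that all iterates are within $\eta$ of $K$. ∎

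### 3.3 Convergence Analysis of Rank Schemes

**Theorem 3.1** *Consider Algorithm 1 on a sampled problem.*

*(a) For the rank scheme $(v_{(r)},v_{(s)})$ we have $h=\nabla\Phi$, where*

$$\Phi(x)=\frac1{m+1}\,E\sum_{j=r+1}^sF_{(j)}(x)$$

*and $F_{(1)}\le\dots\le F_{(m+1)}$ are the ordered values $F^0,\dots,F^m$.*

*(b) For any interval scheme, if $h=\nabla\Phi$ for some $\Phi$, then $\Phi(x_k)$ converges and $h(x_k)\to0$ almost surely on the event that $\{x_k\}$ is bounded.*

*(c) On a quadratic problem $\{x_k\}$ is always bounded.*

**Proof.** (a) At a given $x$ the values $F^j(x)$ are almost surely distinct. The sum is then differentiable at $x$, and its gradient is the sum of those $G^j$ for which $F^j$ has rank in $\{r+1,\dots,s\}$. These are exactly the values that pass the test against the other $m$. The sum is locally Lipschitz with a deterministic constant, so we may differentiate under the expectation. Exchangeability gives (6).

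(b) It suffices to work on the event that all iterates lie in a fixed ball $B$. There the algorithm equals its localization. Since $h$ is locally Lipschitz, (7) gives

$$\Phi(\tilde x_{k+1})=\Phi(\tilde x_k)-\gamma_k\|h(x_k)\|^2-\gamma_kh(\bar x_k)^TD_k+O(\gamma_k^2+\|r_k\|).$$

The martingale $\sum\gamma_kh(\bar x_k)^TD_k$ is bounded in $L^2$, the error terms are summable, and $\Phi(\tilde x_k)$ is bounded. Hence $\sum\gamma_k\|h(x_k)\|^2<\infty$ and $\Phi(x_k)$ converges. The increments of $\|h(x_k)\|^3$ are $O(\gamma_k\|h(x_k)\|^2+\gamma_k^2+\vartheta_k)$, so $\|h(x_k)\|$ converges as well. Its limit is zero because $\sum\gamma_k=\infty$.

(c) We have $a_k\to0$. Once $\lambda a_k\le1$, the point $x_{k+1}$ is a convex combination of $x_k$ and the minimizer of $f_{i_k}$. ∎

## 4 Examples with Arbitrary Dynamics

### 4.1 The Mean-Sigma Scheme

For scheme (3) the mechanism can be seen directly. Whether two summands pass the test against each other depends on their difference, while their joint effect on the iterate depends on their sum. The two can be chosen independently.

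**Theorem 4.1** *Fix $m,\hat\sigma,\theta,A,\alpha$ in (3). Let $K$ be a trapping region of a Lipschitz field $V$, and let $\sigma,\eta>0$. There is a quadratic problem with $f(x)=\frac12\|x\|^2$, equal probabilities $p_i$ and all $\sigma_i=\sigma$, on which the mean-sigma algorithm $\eta$-follows $V$ from $K$ for all sufficiently small $a$.*

**Proof.** Take $B$ and $\eta'$ from Lemma 3.2. Let $\omega_j$ be independent uniform signs, put $X_j=\omega_jt+\sigma\zeta_j$, and define

$$\psi(t)=P\Big(\Big|X_0-\frac1m\sum_{j=1}^mX_j\Big|\le\hat\sigma\Big).$$

This function is continuous and bounded. It is nonconstant, since $\psi(0)>0$ and $\psi(t)\to2^{-m}\psi(0)$ as $t\to\infty$. By Theorem 2.1 there are affine functions $u_l$ and vectors $z_l$ with

$$\sup_{x\in B}\Big\|V(x)-\sum_{l=1}^M\psi(u_l(x))z_l\Big\|\le\eta'/2.$$

We may assume $\sum_lz_l=0$. To arrange this, add two terms with constant arguments $u',u''$ such that $\psi(u')\ne\psi(u'')$, and solve $z'+z''=-\sum z_l$, $\psi(u')z'+\psi(u'')z''=0$.

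Take the $2M$ summands

$$f_{l,\pm}(x)=\tfrac12\|x-Rz_l\|^2\pm u_l(x)+\Delta(m+1)^l.$$

Their mean is $\frac12\|x\|^2$ plus a constant, which we subtract from all of them.

The number $(m+1)^{l_0}$ is the mean of $(m+1)^{l_1},\dots,(m+1)^{l_m}$ only if all the exponents agree, because a single exponent above $l_0$ already makes the mean too large. Thus, as $\Delta\to\infty$, the contribution to (6) of measurements from more than one pair tends to zero uniformly on $B$.

Given that all $m+1$ measurements come from pair $l$, the test is passed with probability $\psi(u_l(x))$. Reversing all signs and all Gaussian errors preserves the test, so the term $\pm\nabla u_l$ contributes nothing. Therefore

$$\frac{M^{m+1}}{R}\,h(x)\longrightarrow\sum_{l=1}^M\psi(u_l(x))\Big(\frac xR-z_l\Big)$$

uniformly on $B$. Choosing $R$ and then $\Delta$ large gives (8) with $\mu=R/M^{m+1}$. Lemma 3.2 applies for small $a$. ∎

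### 4.2 Properties of the Thresholds

We now identify the feature of (3) that all schemes other than rank schemes share. For $y\in\mathbb R^{m+1}$, let $y_{-j}$ be $y$ without its $j$th entry, and put $w_j(y)=w(y_j,y_{-j})$.

The first lemma is closely related to Robbins' theorem on distribution-free tolerance limits [15]. It is essentially the characterization of the Vickrey rule by Ashlagi and Serizawa [16]. We prove the form that we need.

**Lemma 4.1** *Let $T$ be a threshold, and suppose that $N_T(y)=\#\{j:y_j<T(y_{-j})\}$ equals $r$ for almost every $y$. Then $1\le r\le m$ and $T(v)=v_{(r)}$.*

**Proof.** By continuity, every $y$ satisfies

$$\#\{j:y_j<T(y_{-j})\}\le r\le\#\{j:y_j\le T(y_{-j})\}. \tag{9}$$

Taking $y_0$ very small or very large shows that $1\le r\le m$.

Suppose that $T(v)\ne v_{(r)}$ for some $v$. We may assume that its entries are distinct. Choose $t$ strictly between these two numbers and very close to $v_{(r)}$. For a vector in $\mathbb R^m$, let $n^<$ and $n^\le$ count its entries that are $<t$ and $\le t$. Call the vector *high* if $T>t$ and $n^<\le r\le n^\le$. Call it *low* if $T<t$ and $n^<\le r-1\le n^\le$. Our $v$ is high or low.

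Let $v$ be high and put $y=(t,v)$. At least $r+1$ entries of $y$ are $\le t$, and by symmetry those equal to $t$ satisfy $y_j<T(y_{-j})$. By (9), some $y_j<t$ has $T(y_{-j})\le y_j$. Then $y_{-j}$ is low.

Let $v$ be low and put $y=(t,v)$. At most $r-1$ entries are $<t$, and those equal to $t$ satisfy $y_j>T(y_{-j})$. By (9), some $y_j>t$ has $T(y_{-j})\ge y_j$. Then $y_{-j}$ is high.

In both cases the new vector has one more entry equal to $t$. This cannot be repeated indefinitely, a contradiction. ∎

The next lemma finds a surface across which the vector $(w_0,\dots,w_m)$ jumps in a direction that is not normal to the surface.

**Lemma 4.2** *Suppose that an interval scheme is not a rank scheme. There are a finite endpoint $T\in\{L,U\}$, a nonempty open set $O\subset\mathbb R^m$ on which $T$ is $C^1$, and numbers $J_0,\dots,J_m$ with the following properties. Near each point $(T(v),v)$, $v\in O$, every $w_j$ is constant on each side of the graph $y_0=T(y_{-0})$, and its value above minus its value below is $J_j$. Moreover,*

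$$J_0\,\partial_1T(v)+J_1\ne0\quad\text{for }v\in O. \tag{10}$$

**Proof.** Let $T$ be a finite endpoint that is not an order statistic. Let $\Sigma$ be the union of all graphs $y_j=L(y_{-j})$ and $y_j=U(y_{-j})$. By S2 there is a closed semialgebraic $\Sigma'\subset\Sigma$, of dimension less than $m$, outside which $\Sigma$ is a $C^1$ hypersurface and these graphs are locally graphs of $C^1$ functions.

Call $y\in\Sigma\setminus\Sigma'$ *regular* if its entries are distinct. Every graph through a regular point coincides with $\Sigma$ near it. Thus each $w_j$, and each indicator $I\{y_j<T(y_{-j})\}$, is constant on each side of $\Sigma$ there. Since $L(y_{-j})<U(y_{-j})$, the function $w_j$ jumps exactly when one of the graphs with index $j$ passes through $y$.

The function $N_T$ is symmetric and is locally constant off $\Sigma$. By Lemma 4.1 it is not constant on $\{y_0<\dots<y_m\}\setminus\Sigma$. By S3 it must jump at some regular point. After relabelling, this point is $(T(v),v)$.

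Let $J$ be the vector of jumps of the $w_j$ at this point, and put $\nu=(1,-\nabla T(v))$. Here $J_0=-1$ if $T=U$, and $J_0=1$ if $T=L$. Suppose that $J=J_0\nu$, so that $\nu_j\in\{0,\pm1\}$.

If $\nu_j\ne0$, increasing $y_j$ through $\Sigma$ changes $w_j$ by $J_j\nu_j=J_0$. So the endpoint that $y_j$ crosses is again $T$, and $I\{y_j<T(y_{-j})\}$ has jump $-\nu_j$. If $\nu_j=0$, no graph with index $j$ passes through the point, and this indicator does not jump.

The jump of $N_T$ is therefore $-\sum_j\nu_j=\sum_{j=1}^m\partial_jT(v)-1$. This is zero by translation equivariance, a contradiction. Hence $J_0\partial_jT(v)+J_j\ne0$ for some $j\ge1$. Relabel it as $1$, and let $O$ be a small neighbourhood of $v$. ∎

A summand may occur several times in one window, so we must also handle points where the thresholds are not differentiable. Define the *tangent test*

$$w^y(z)=\lim_{\delta\downarrow0}w(y+\delta z).$$

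By S1 it exists and is semialgebraic. It satisfies $w^y(tz)=w^y(z)$ for $t>0$.

**Lemma 4.3** *Let $\Gamma$ be a $C^1$ map from an open subset of a Euclidean space to $\mathbb R^{m+1}$. For almost every $s$ and every vector $u$,*

$$w^{\Gamma(s)}(z+D\Gamma(s)u)=w^{\Gamma(s)}(z)\quad\text{for almost every }z.$$

**Proof.** Fix $u$ and a continuous function $\chi$ with compact support. The functions $g_\delta(s)=\int w(\Gamma(s)+\delta z)\chi(z)\,dz$ converge boundedly to $g(s)=\int w^{\Gamma(s)}(z)\chi(z)\,dz$. By continuity of translations in $L^1$, also $g_\delta(s+\delta u)\to g(s)$ in $L^1_{\rm loc}$. On the other hand, a change of variables gives, for every $s$,

$$g_\delta(s+\delta u)=\int w(\Gamma(s)+\delta z)\,\chi\big(z-D\Gamma(s)u+o(1)\big)\,dz\to\int w^{\Gamma(s)}(z+D\Gamma(s)u)\,\chi(z)\,dz.$$

The two limits agree for almost every $s$. Both are continuous in $u$ and in $\chi\in L^1$, so a countable dense family of pairs $(u,\chi)$ suffices. ∎

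### 4.3 General Schemes

Fix a scheme that is not a rank scheme, take $T,O,J$ from Lemma 4.2, and fix $\sigma>0$. Our example has three kinds of summands. A *background* supplies almost all measurements. *Anchors* create windows that lie in $O$. Rare *switches* have values near the thresholds of these windows.

Put $N=m(n+1)$ and consider $y=(v^1,\dots,v^{n+1})\in O^{n+1}\subset\mathbb R^N$. We introduce *sites* $0,1,\dots,N+n+1$.

- Site $0$ is the background.
- Sites $i=1,\dots,N$ are anchors, with levels $Y_i(y)=y_i$. The $m$ anchors that make up $v^c$ form *group* $c$.
- Site $N+c$ has level $Y_{N+c}(y)=T(v^c)$, for $c=1,\dots,n+1$.

Put $\nu_i=\nabla Y_i(y)\in\mathbb R^N$ and $\nu_0=0$.

Let $\mathcal I_0=\{0,\dots,N\}^{m+1}$. For $c\ge1$, let $\mathcal I_c$ consist of the $(m+1)$-tuples with exactly one entry $N+c$ and all other entries in $\{0,\dots,N\}$. For $I=(i_0,\dots,i_m)$ in one of these sets and $b\in\mathbb R^{m+1}$, let $\Gamma_I(y,b)$ have $j$th coordinate $Y_{i_j}(y)$ if $i_j\ne0$, and $b_j$ if $i_j=0$. Write $w^I=w^{\Gamma_I(y,b)}$.

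We fix $y$ so that, for all these $I$ and almost every $b$, the following hold.

**G1** For every $u\in\mathbb R^N$, translation by $(\nu_{i_0}^Tu,\dots,\nu_{i_m}^Tu)$ changes $w^I$ only on a null set.

**G2** If $I\in\mathcal I_c$, $c\ge1$, and $i_0$ is an anchor outside group $c$ that occurs only once in $I$, then $w^I$ is constant.

Almost every $y$ has these properties. G1 follows from Lemma 4.3 and Fubini's theorem. In G2 the last $m$ coordinates of $\Gamma_I$ do not depend on $y_{i_0}$. So for almost every $(y,b)$, the value $y_{i_0}$ differs from both endpoints, and $w$ is constant near $\Gamma_I(y,b)$.

Let $b\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and $\zeta\sim\mathcal N(0,\mathrm{Id})$ be independent vectors in $\mathbb R^{m+1}$. For $I\in\mathcal I_0$ put $P_I=E\,w^I(\zeta)$. For $I\in\mathcal I_c$ with $i_j=N+c$ put

$$P_I^\pm=E\lim_{t\downarrow0}w^I\big(\pm e_j+t\zeta^{(j)}\big),$$

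where $e_j$ is a coordinate vector and $\zeta^{(j)}$ is $\zeta$ with its $j$th entry set to zero. The limit exists by S1.

Given weights $p=(p_0,\dots,p_N)$, let $p_I$ be the product of the $p_{i_j}$ over the entries $i_j\le N$. Define

$$W_0=\sum_{I\in\mathcal I_0}p_IP_I\nu_{i_0},\qquad W_c^\pm=\sum_{I\in\mathcal I_c}p_IP_I^\pm\nu_{i_0},\qquad W_c=W_c^+-W_c^-.$$

The vector $W_c$ will measure the effect of turning on a switch at site $N+c$.

**Lemma 4.4** *There are positive probability vectors $p$, arbitrarily close to $(1,0,\dots,0)$, for which $W_1,\dots,W_{n+1}$ are linearly independent.*

**Proof.** Let $j_c$ be the first anchor of group $c$, and let $M_{cc'}$ be coordinate $j_{c'}$ of $W_c$. These entries are homogeneous polynomials of degree $m$ in $p$. It suffices to show that $\det M$ is not the zero polynomial.

If $c'\ne c$, only tuples with $i_0=j_{c'}$ contribute to $M_{cc'}$. By G2 their contribution vanishes unless $j_{c'}$ occurs again. Thus $p_{j_{c'}}^2$ divides $M_{cc'}$.

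In $M_{cc}$, consider the monomial $\prod_{i\in\text{group }c}p_i$. It arises from the orderings of site $N+c$ and the anchors of group $c$. Only the $m!$ orderings that begin with $N+c$ and the $m!$ that begin with $j_c$ contribute. By symmetry and Lemma 4.2, its coefficient is $m!\,(J_0\partial_1T(v^c)+J_1)\ne0$.

Replace every $p_{j_c}$ by $tp_{j_c}$. The off-diagonal entries are then $O(t^2)$, while in each diagonal entry the coefficient of $t$ is a nonzero polynomial in $p$. Fix a $p$ at which none of these polynomials vanishes. For small $t>0$ the matrix is strictly diagonally dominant, hence nonsingular. ∎

We can now prove the main result.

**Theorem 4.2** *Consider Algorithm 1 with any fixed parameters and any interval scheme that is not a rank scheme. Let $K$ be a trapping region of a Lipschitz field $V$, let $B$ be a closed ball containing all points within distance one of $K$, and let $\sigma,\eta>0$. There is a quadratic problem, with Hessian $\lambda\,\mathrm{Id}$ for some $\lambda>0$, such that*

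*(a) $\|h(x)/\lambda+V(x)\|\le\eta$ for all $x\in B$;*

*(b) for all $x\in B$, the law of $F^0(x)-f(x)$ is within $\eta$ of $\mathcal N(0,\sigma^2)$ in total variation;*

*(c) the algorithm $\eta$-follows $V$ from $K$.*

**Proof.** Take $\eta'\le\eta$ from Lemma 3.2.

*The problem.* Choose $p$ by Lemma 4.4, with $p_0$ close to one. How close is specified in the proof of (b), and depends only on $y,\sigma,\eta$. Some $n$ of the vectors $W_1,\dots,W_{n+1}$, say the first $n$, are independent modulo $W_0$. Hence there is $Z\in\mathbb R^{N\times n}$ with

$$Z^TW_0=0,\qquad Z^TW_c=e_c\quad(c=1,\dots,n). \tag{11}$$

The number $\bar P=\sum_{I\in\mathcal I_0}p_IP_I$ is positive, because $P_{(0,\dots,0)}=E\,w(b)>0$.

Let $\psi$ now be the standard normal distribution function. By Theorem 2.1 there are affine functions $u_l$, indices $c_l\le n$, numbers $q_l>0$ and a vector $d'$ such that

$$\sup_{x\in B}\Big\|V(x)+\bar Px+d'+\sum_lq_l\psi(u_l(x))e_{c_l}\Big\|\le\eta'/2. \tag{12}$$

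The $q_l$ can be taken positive because $-\psi(t)=\psi(-t)-1$. Define $d$ by $\bar Pd+\sum_lq_lZ^TW^-_{c_l}=d'$, and put $Q(x)=\frac12\|x\|^2+d^Tx$.

Let $\rho,\beta,\delta\in(0,1)$ be small parameters, to be chosen in this order, and put $\lambda=\rho\delta$. The summands are as follows.

| Summand | Weight | Function | Standard deviation |
|---|---|---|---|
| background | $p_0$ | $\lambda Q(x)$ | $(\sigma^2+\delta^2\beta^4)^{1/2}$ |
| anchor $i$ | $p_i$ | $\lambda Q(x)+Y_i+\delta\nu_i^TZx$ | $\delta\beta^2$ |
| switch $l$, at site $i=N+c_l$ | $\rho q_l$ | $\lambda Q(x)+Y_i+\delta\nu_i^TZx+\delta\beta u_l(x)$ | $\delta\beta$ |

The probabilities are the weights divided by $S=1+\rho\sum_lq_l$. All Hessians equal $\lambda\,\mathrm{Id}$, and a summand at site $i$ has gradient

$$\delta\big(\rho(x+d)+Z^T\nu_i+O(\beta)\big). \tag{13}$$

*Proof of (a).* Expand (6) over the $(m+1)$-tuples of summands. The tuples with at least two switch entries have total weight $O(\rho^2)$. They contribute $O(\rho^2)$ to $h/\delta$ on $B$, uniformly in $\beta$ and $\delta$.

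Consider any other tuple, with sites $I$. The common term $\lambda Q(x)$ does not affect the test. Without it, the vector of measured values has the law of

$$\Gamma_I(y,b)+\delta\big((\nu_{i_j}^TZx)_{j=0}^m+X\big),$$

where $X_j=\beta(u_l(x)+\zeta_j)$ if entry $j$ is switch $l$, and $X_j=\beta^2\zeta_j$ otherwise. The vector $X$ has a density and is independent of $b$. By dominated convergence and G1, the probability of passing the test tends to $E\,w^I(X)$ as $\delta\to0$. The convergence is uniform on $B$, since these probabilities are Lipschitz in $x$ uniformly in $\delta$.

If there is no switch, homogeneity gives $E\,w^I(X)=P_I$. If entry $j$ is switch $l$, then almost surely

$$w^I(X)=w^I\Big(\operatorname{sign}(u_l(x)+\zeta_j)\,e_j+\frac{\beta\,\zeta^{(j)}}{|u_l(x)+\zeta_j|}\Big).$$

Since $\zeta_j$ is independent of $(b,\zeta^{(j)})$, as $\beta\to0$ we obtain

$$E\,w^I(X)\to P_I^-+(P_I^+-P_I^-)\,\psi(u_l(x)).$$

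This convergence is also uniform on $B$, because the expectation is Lipschitz in $u_l(x)$ uniformly in $\beta$.

Multiply these limits by the weights and by (13), and add. We find that $S^{m+1}h(x)/\delta$ equals

$$Z^TW_0+\rho\bar P(x+d)+\rho\sum_lq_lZ^T\big(W^-_{c_l}+\psi(u_l(x))W_{c_l}\big)+O(\rho^2),$$

up to an error that vanishes uniformly on $B$ when first $\delta\to0$ and then $\beta\to0$. Divide by $\rho$ and use (11), (12) and $S=1+O(\rho)$. This gives

$$\limsup_{\beta\to0}\ \limsup_{\delta\to0}\ \sup_{x\in B}\|h(x)/\lambda+V(x)\|\le\eta'/2+O(\rho).$$

Fix $\rho$ small, and then $\beta$ small. For all sufficiently small $\delta$, (8) holds with $\mu=\lambda$. This proves (a).

*Proof of (b).* With probability $p_0/S$ the background $f_0$ is sampled. The noise is then normal, with variance $\sigma^2+\delta^2\beta^4$ and mean $f_0(x)-f(x)$. On $B$,

$$|f_0(x)-f(x)|\le(1-p_0/S)\max_i|Y_i|+O(\delta).$$

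The levels $Y_i$ were fixed before $p$. So (b) holds if $p_0$ was chosen close enough to one, and $\rho$ and $\delta$ are small. We also require $p_0/S\ge1/2$.

*Proof of (c).* Let $\delta\to0$ with everything else fixed. We can take $\Lambda=O(\delta)$, and the smallest standard deviation is $\delta\beta^2$, so $\kappa$ stays bounded. For small $\delta$, the background has probability at least $1/2$, values in $[-1,1]$ on $B$, and standard deviation in $[\sigma,2\sigma]$. Hence $P_*$ stays bounded away from zero.

The constant $C$ of Lemma 3.1 is therefore independent of $\delta$, while $a(\Lambda+\lambda)\to0$. Lemma 3.2 gives (c). ∎

Choosing a periodic flow completes the classification.

**Corollary 4.1** *Let $n\ge2$, and fix an interval scheme and the parameters of Algorithm 1. The following are equivalent.*

*(i) The scheme is a rank scheme.*

*(ii) On every quadratic problem, $h$ is a gradient field.*

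*(iii) On every quadratic problem and from every $x_0$, $h(x_k)\to0$ almost surely.*

*Suppose that they fail. Let $\mathcal C$ be a unit circle through $x_0$, and let $0<\eta\le1/10$. There is a quadratic problem on which, with probability at least $1-\eta$, the iterates stay within $3\eta$ of $\mathcal C$ and come within $4\eta$ of each of its points infinitely often.*

**Proof.** Theorem 3.1 gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

Suppose that (i) fails. Use cylindrical coordinates $(\varrho,\varphi,z)$ in which $\mathcal C=\{\varrho=1,\ z=0\}$. Let $K$ be the set of points within $1/2$ of $\mathcal C$, and let $V$ be a Lipschitz field given on $K$ by

$$\dot\varrho=1-\varrho,\qquad\dot\varphi=1,\qquad\dot z=-z.$$

Its flow multiplies the distance to $\mathcal C$ by $e^{-t}$, so $K$ is a trapping region. Apply Theorem 4.2 and work on the event of Definition 2.1.

Put $k_0=0$, and let $k_{i+1}$ be the first index with $\tau_{k_{i+1}}\ge\tau_{k_i}+1$. By (5), the distances $d_i$ from $x_{k_i}$ to $\mathcal C$ satisfy $d_0=0$ and $d_{i+1}\le d_i/e+\eta$. Hence $d_i\le2\eta$, and all iterates are within $3\eta$ of $\mathcal C$.

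The flow from $x_{k_i}$ completes a turn in time $2\pi$, and the increments of $\tau$ are at most $\eta$. By (5), after each $k_i$ the iterates come within $4\eta$ of every point of $\mathcal C$.

Finally, $\|V\|\ge1/2$ on $K$. Thus $\|h(x_k)\|\ge\lambda(1/2-\eta)$ for all $k$, and (iii) fails. ∎

**Remark 4.1** The symmetry of the thresholds cannot be dropped. For $m=3$, $L=-\infty$ and $U(v)=v_1+v_2-v_3$, the argument of Theorem 3.1(a) gives $h=\frac14\nabla E\min\{F^0+F^3,F^1+F^2\}$.

## 5 Conclusions

When values and gradients share a sample, the i.i.d. assumption behind the mean-sigma algorithm cannot be replaced by closeness in total variation to a fixed Gaussian law on the region visited. This is so even for quadratics with condition number one and bounded i.i.d. gradient noise. In dimension at least two the iterates need not converge to any point. No choice of $m$ or $\hat\sigma$ prevents this, and among the interval schemes considered here only order statistics guarantee a surrogate objective. Testing the value of an independent sample restores a mean direction parallel to the gradient.

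Our examples are worst cases. We have not bounded the number of summands, the curvature in Theorem 4.2 is small, and nonconvergence is proved with probability $1-\eta$ rather than one. Quantitative versions, and the classification of nonsymmetric thresholds, remain open.

## References

[1] Robbins, H., Monro, S.: A stochastic approximation method, Ann. Math. Stat. 22, 400–407 (1951)

[2] Kesten, H.: Accelerated stochastic approximation, Ann. Math. Stat. 29, 41–59 (1958)

[3] Kresoja, M., Lužanin, Z., Stojkovska, I.: Adaptive stochastic approximation algorithm, Numer. Algorithms 76, 917–937 (2017)

[4] Lužanin, Z., Stojkovska, I., Kresoja, M.: Descent direction stochastic approximation algorithm with adaptive step sizes, J. Comput. Math. 37(1), 76–94 (2019)

[5] Wang, L., Yang, Y., Min, M. R., Chakradhar, S.: Accelerating deep neural network training with inconsistent stochastic gradient descent, arXiv:1603.05544 (2016)

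[6] Orvieto, A., Lacoste-Julien, S., Loizou, N.: Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution, NeurIPS (2022)

[7] Kawaguchi, K., Lu, H.: Ordered SGD: a new stochastic optimization framework for empirical risk minimization, AISTATS (2020), arXiv:1907.04371

[8] Shah, V., Wu, X., Sanghavi, S.: Choosing the sample with lowest loss makes SGD robust, AISTATS (2020), arXiv:2001.03316

[9] Haddock, J., Ma, A., Rebrova, E.: Quantile-based loss filtering for outlier-robust stochastic gradient descent, arXiv:2609.13040 (2026)

[10] Benaïm, M.: Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, 1–68 (1999)

[11] Andrade, G. P., Frongillo, R., Piliouras, G.: Learning in matrix games can be arbitrarily complex, COLT (2021)

[12] Hornik, K.: Approximation capabilities of multilayer feedforward networks, Neural Networks 4(2), 251–257 (1991)

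[13] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry, Springer, Berlin (1998)

[14] Benveniste, A., Métivier, M., Priouret, P.: Adaptive Algorithms and Stochastic Approximations, Springer, Berlin (1990)

[15] Robbins, H.: On distribution-free tolerance limits in random sampling, Ann. Math. Stat. 15, 214–216 (1944)

[16] Ashlagi, I., Serizawa, S.: Characterizing Vickrey allocation rule by anonymity, Soc. Choice Welf. 38, 531–542 (2012)
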